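# When the conjugate gradient and BFGS algorithms with exact line searches coincide: a classification of the analytic strongly convex functions

Claude

*Autonomous unpublished manuscript*

With exact line searches, the Polak–Ribière conjugate gradient algorithm, the BFGS algorithm and Buckley's combinations of the two generate the same points on a convex quadratic. We determine all real analytic, strongly convex functions of $n\ge3$ variables on which they do so from every starting point, the initial metric being a multiple of the identity. There are exactly two families. In one, the Legendre transform is a quadratic plus a radial function. In the other, the function is constant on the leaves of an isoparametric foliation of the spheres about its minimizer. We also treat $C^\infty$ strongly convex functions whose Hessian at the minimizer has simple eigenvalues. For these, agreement of all the combinations, for all such initial metrics, characterizes the first family.

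*Key words:* Minimization, Conjugate-gradient, Quasi-Newton, Variable metric, Isoparametric hypersurface.

## Introduction

Myers [13] and Nazareth [14] related the conjugate gradient (CG) and quasi-Newton algorithms on a quadratic. Buckley [3] then showed that BFGS updates of the metric may be inserted into CG at any steps without altering the points. Later work has enlarged the class of *algorithms* with this property, with the objective still quadratic [2, 9, 11]. Methods designed for non-quadratic models [1, 6] change the algorithm itself.

Here we keep the algorithms and ask how far the class of *functions* can be enlarged. Equivalently, when does the information stored in the BFGS matrix never affect the iterates? In two variables the algorithms always agree (see for example [7]). Theorem 1 gives the complete answer for analytic, strongly convex functions of three or more variables, with exact line searches and a scalar initial metric. The answer involves the isoparametric hypersurfaces of Cartan [4] and Münzner [12], and four iterations are enough to decide it.

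Theorem 2 removes analyticity when the Hessian at the minimizer has simple eigenvalues, provided that agreement is required of all of Buckley's combinations and all scalar initial metrics. The last section identifies the part of Theorem 1 that is specific to the BFGS update.

## Background

Throughout, $f:\mathbb R^n\to\mathbb R$ is $C^\infty$ and strongly convex, with minimizer $x^*$, and $A=\nabla^2f(x^*)$. The point $x_k$ minimizes $f$ on the line through $x_{k-1}$ with direction $d_k$. An algorithm that reaches $x^*$ stays there. We write
$$g_k=\nabla f(x_k),\qquad \delta_k=x_k-x_{k-1},\qquad \gamma_k=g_k-g_{k-1}.$$
With $\delta=\delta_k$ and $\gamma=\gamma_k$, the quasi-Newton update is
$$U(x_k,H,\alpha)=\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}-\alpha ww^T,\qquad w=\frac{H\gamma}{\gamma^TH\gamma}-\frac{\delta}{\delta^T\gamma}.\tag{1}$$
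Until the last section we take $\alpha=0$, the BFGS update.

The *combined algorithm* of [3] is specified by a positive definite matrix $H_0$ and a set $Q$ of positive integers, the *schedule*. It starts with $H=H_0$ and $d_1=-Hg_0$. At $x_k$ it sets
$$d_{k+1}=-Hg_k+\frac{g_k^TH\gamma_k}{g_{k-1}^THg_{k-1}}\,d_k\qquad\text{if }k\notin Q,\tag{2a}$$
$$H\leftarrow U(x_k,H,\alpha),\quad d_{k+1}=-Hg_k\qquad\text{if }k\in Q.\tag{2b}$$
Unless otherwise stated, $H_0=\tau I$ with $\tau>0$. The empty schedule gives the Polak–Ribière CG algorithm, whose points do not depend on $\tau$. The full schedule gives the BFGS algorithm.

Exact line searches reduce both (2a) and (2b) to
$$d_{k+1}=-Hg_k+\frac{\gamma_k^THg_k}{\gamma_k^T\delta_k}\,\delta_k,\tag{3}$$
where $H$ is the metric *before* any update at $x_k$; compare [3, 14]. In particular
$$g_k^T\delta_k=0,\qquad \gamma_k^T\delta_{k+1}=0.\tag{4}$$
The vector (3) is a descent direction, and it is a projection of $-Hg_k$ along $\delta_k$. So an algorithm that has followed CG as far as $x_k$ also follows it to $x_{k+1}$ if and only if
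$$Hg_k\in\operatorname{span}(g_k,\delta_k).\tag{5}$$

**Lemma 1.** *Let $k\ge2$ and let CG and BFGS agree as far as $x_{k+1}$. Suppose that $g_0,\dots,g_{k-1}$ are non-zero and lie in $P=\operatorname{span}(g_0,g_1)$, and that $\gamma_{k-1}^T\delta_{k-1}\ne\tau|\gamma_{k-1}|^2$. Then $g_k\in P$ or $g_k\perp P$. In the first case $g_k$ is a multiple of $\gamma_{k-1}$.*

**Proof.** The steps $\delta_1,\dots,\delta_k$ lie in $P$. By (4), $g_k=z+a\gamma_{k-1}$ with $z\perp P$. The BFGS matrix in (5) therefore gives $Hg_k=\tau z+a\delta_{k-1}$. If $z\neq0$, then (5) says that $a(\delta_{k-1}-\tau\gamma_{k-1})$ is a multiple of $\delta_k$. Taking the inner product with $\gamma_{k-1}$ gives $a=0$. ∎

Let $h$ be the Legendre transform of $f$. Then $\nabla h$ is the inverse of $\nabla f$, and $h$ is analytic if $f$ is. In proofs we take $x^*=0$ and $f(0)=0$, and write
$$\nabla h(g)=A^{-1}g+\nu(g)g+T(g),\qquad T(g)\perp g.\tag{6}$$
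Here $\nu(g)=O(|g|)$ is a scalar and $T(g)=O(|g|^2)$. For any points $x_i$, put $\nu_i=\nu(g_i)$, $T_i=T(g_i)$ and $B_{ij}=x_i^Tg_j-x_j^Tg_i$. Then
$$B_{ij}=(\nu_i-\nu_j)g_i^Tg_j+T_i^Tg_j-T_j^Tg_i,\tag{7}$$
$$\delta_i^T\gamma_j-\delta_j^T\gamma_i=B_{ij}-B_{i,j-1}-B_{i-1,j}+B_{i-1,j-1}.\tag{8}$$

Finally, suppose that the CG gradients $g_0,\dots,g_{k-1}$ are non-zero and mutually orthogonal, and let $G_k$ be their span. By (2a), each $\delta_j$ with $j\le k$ is a non-zero multiple of $\sum_{i<j}g_i/|g_i|^2$. Thus $\delta_1,\dots,\delta_k$ is a basis of $G_k$, and
$$\gamma_i^T\delta_j=0\qquad(i<k,\ j\le k,\ i\ne j).\tag{9}$$

## Two families of functions

A function of $|g|$ alone is called *radial*. We say that $f$ is of **type I** if $h$ is a polynomial of degree at most two plus a radial function. This is equivalent to $T\equiv0$. An example is $h(g)=\frac12g^TCg+\sqrt{1+|g|^2}$ with $C$ positive definite.

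A *Cartan–Münzner polynomial* is a homogeneous polynomial $\Phi$ of degree $s\in\{1,2,3,4,6\}$, not constant on the unit sphere, such that
$$|\nabla\Phi|^2=s^2|x|^{2s-2},\qquad \Delta\Phi=\text{const}\cdot|x|^{s-2}.\tag{10}$$
We shall use the following theorem of Münzner ([12]; see also [5, Chapter 3]). *A connected hypersurface of the unit sphere with constant principal curvatures is an open part of a regular level set of a Cartan–Münzner polynomial whose level sets in the sphere are connected.* Such hypersurfaces are called isoparametric.

We say that $f$ is of **type II** if
$$f(x)=F\big(|x-x^*|,\ \Phi(x-x^*)\big)$$
for some function $F$ and some Cartan–Münzner polynomial $\Phi$.

Degree 1 gives the functions of revolution. Degree 2 gives the functions of $|x'|$ and $|x''|$ for an orthogonal splitting $x=x'+x''$. An example of degree 3 is $|X|^2+|X|^4+\varepsilon\det X$, for small $\varepsilon$, on the traceless symmetric $3\times3$ matrices with the Frobenius norm. In degree 4 there are infinitely many $\Phi$ whose level sets in the sphere are not orbits of any group of isometries [10].

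**Theorem 1.** *Let $n\ge3$, let $f$ be real analytic and strongly convex, and let line searches be exact. The following are equivalent.*

(a) *For some $\tau>0$ and every $x_0$ in some neighbourhood of $x^*$, CG and BFGS with $H_0=\tau I$ generate the same points $x_1,\dots,x_4$.*

(b) *For every $\tau>0$, every $x_0$ and every schedule, the combined algorithm with $H_0=\tau I$ generates the same sequence as CG.*

(c) *The function $f$ is of type I or type II.*

Clearly (b) implies (a). The next two sections prove that (a) implies (c). The remaining implication does not need analyticity.

**Proof that (c) implies (b).** Let $f$ be of type I, and suppose that the CG gradients $g_0,\dots,g_{k-1}$ are non-zero and mutually orthogonal. Let $\hat x$ minimize $f$ on $x_0+G_k$, so that its gradient $\hat g$ is orthogonal to $G_k$. Apply (7) and (8) with $\hat x$ in place of $x_k$. All the $B_{ij}$ vanish, so
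$$\gamma_i^T(\hat x-x_{k-1})=\delta_i^T(\hat g-g_{k-1})=0\qquad(i<k).$$
By (9), $\hat x-x_{k-1}$ is a multiple of $\delta_k$, and hence $\hat x=x_k$. By induction all the CG gradients are mutually orthogonal. In particular $g_k$ is orthogonal to $\delta_i$ and $\gamma_i$ for $i<k$. As in [3], every schedule then gives $Hg_k=\tau g_k$, so (5) holds.

Now let $f$ be of type II. Call $x$ *regular* if $x$ and $\nabla\Phi(x)$ span a plane $P$. By (10), the function $s^{-1}\arccos\Phi$ on the unit sphere has unit gradient at regular points. Its gradient lines are therefore arcs of great circles. So $\nabla\Phi$ takes values in $P$ on an open part of $P$ and, being polynomial, on all of $P$.

Regular points are dense in $P$, and at each such point $y$ we have $\nabla f(y)\in\operatorname{span}(y,\nabla\Phi(y))$. Hence $\nabla f(P)\subset P$. Regular points are also dense in $\mathbb R^n$, so by compactness every point lies in a plane through $0$ that is invariant under $\nabla f$. A run that starts in such a plane stays in it, and its metrics map the plane to itself. Since $g_k$ and $\delta_k$ span the plane whenever $g_k\neq0$, condition (5) holds. ∎

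## The case $A\ne\lambda I$

We begin with the quadratic $\frac12x^TAx$. Consider a plane spanned by two eigenvectors with different eigenvalues, with its two eigenlines removed. On this set, two steepest descent steps multiply $x$ and $g$ by a factor of modulus strictly between 0 and 1. Consequently:

(†) *A function on this set vanishes if its modulus is even, homogeneous of positive degree, and unchanged by a steepest descent step.*

**Lemma 2.** *Let $A$ not be a multiple of $I$, and let $p$ be a homogeneous polynomial of degree $m\ge3$. Suppose that the CG gradients of $\frac12x^TAx$ satisfy*
$$\nabla p(g_0)^T(g_1-g_2)+\nabla p(g_1)^T(g_2-g_0)+\nabla p(g_2)^T(g_0-g_1)=0\tag{11}$$
*for all $g_0$ in a non-empty open set. Then $p$ is radial.*

**Proof.** The identity is rational in $g_0$, so it holds whenever $g_0\neq0$ is not an eigenvector.

In a plane as above, $g_2=0$ and (11) reads $\nabla p(g_0)^Tg_1=\nabla p(g_1)^Tg_0$. Let $J$ rotate the plane through a right angle. Then $|\nabla p(g)^TJg|/|g|^2$ has the same value at $g_0$ and $g_1$. It vanishes by (†), so $p$ is constant on the unit circle of the plane.

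It follows that $p$ has one value at all unit eigenvectors, and this value is zero if $m$ is odd. Radial polynomials satisfy (11). After subtracting one, we may assume that $p$ vanishes on all these planes.

We now show by induction on $k$ that $p$ vanishes on the span of any unit eigenvectors $e_1,\dots,e_k$ with eigenvalues $\lambda_1<\dots<\lambda_k$. Every vector lies in such a span, so this will finish the proof.

Let $k\ge3$, restrict to the span, and scale $A$ so that $\lambda_k=1$. By the induction hypothesis $p$ is divisible by every coordinate. For $u\perp e_k$ we may therefore write
$$p(\xi e_k+u)=\sum_{j=1}^{m-1}\xi^{m-j}q_j(u),$$
with $q_j$ homogeneous of degree $j$. Suppose that $p\neq0$, and let $j$ be least with $q_j\ne0$. Put $z=(I-A)u$ and $a=|z|^2/z^TAz$. For $g_0=e_k+\varepsilon u$, the CG recurrence gives
$$g_1=\varepsilon z+O(\varepsilon^2),\qquad g_2=\varepsilon(z-aAz)+O(\varepsilon^2).$$
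Thus (11) becomes
$$\varepsilon^j a\,\nabla q_j(u)^TAz+O(\varepsilon^{j+1})=\varepsilon^{m-1}\big[q_{m-1}(z)-q_{m-1}(z-aAz)\big]+O(\varepsilon^m).$$
The operation $q\mapsto\nabla q(u)^TAz$ multiplies the monomial $u^\beta$ by the positive number $\sum_i\beta_i\lambda_i(1-\lambda_i)$. Hence $j=m-1$, and $q=q_{m-1}$ satisfies
$$a\,\nabla q(u)^TAz=q(z)-q(z-aAz).\tag{12}$$

Now put $u=e_1+\varepsilon y$ with $y\perp e_1,e_k$. Then $a\to1/\lambda_1$, and the last term of (12) is $O(\varepsilon^{m-1})$. Choose a monomial $u^\beta$ of $q$ with $\beta_1$ as large as possible. We have $\beta_1\ge1$, so comparing terms of order $\varepsilon^{m-1-\beta_1}$ gives
$$\frac1{\lambda_1}\sum_{i<k}\beta_i\lambda_i(1-\lambda_i)=\prod_{i<k}(1-\lambda_i)^{\beta_i}.$$
The left side is at least $1-\lambda_1$. The right side is less than $1-\lambda_1$, because $\sum\beta_i=m-1\ge2$. This is a contradiction. ∎

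By a *cone* we mean a set $\{ru:0<r<r_0,\ u\in W\}$, where $W$ is a non-empty connected open subset of the unit sphere containing no eigenvector. The function $f(rx)/r^2$ extends smoothly to $r=0$, where it equals $\frac12x^TAx$. So for $x_0=ru$ and $k\le2$, the vectors $x_k/r$ and $g_k/r$ converge to those of the quadratic started at $u$, locally uniformly in $u$.

**Lemma 3.** *Let $f$ be $C^\infty$, and let $A$ not be a multiple of $I$. If $g_2\perp g_0,g_1$ for all $x_0$ in a cone, then every homogeneous Taylor term of $h$ at $0$ of degree at least three is radial.*

**Proof.** Otherwise let $p$ be the first such term that is not radial, and let $m$ be its degree. Then $T(g)$ is the component of $\nabla p(g)$ orthogonal to $g$, up to $O(|g|^m)$. Both $\delta_1^T\gamma_2$ and $\delta_2^T\gamma_1$ vanish, so (8) gives $B_{01}+B_{12}+B_{20}=0$. Substitute (7), divide by $r^m$ and let $r\to0$. The result is (11), which contradicts Lemma 2. ∎

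**Proof that (a) implies (c) when $A\neq\lambda I$.** For the quadratic, $g_1\ne0$ and $\gamma_1^T\delta_1\ne\tau|\gamma_1|^2$ hold on a dense open set of starting points. They therefore hold for $f$ on some cone. By Lemma 1, at each point of this cone either $g_2\perp P$ or $g_2\in P$. The cone is connected, and $P$ and $g_2$ depend analytically on $x_0$. So one alternative holds throughout.

If $g_2\perp P$ throughout, then Lemma 3 and analyticity show that $f$ is of type I. When $A$ has at least three distinct eigenvalues, we can choose the cone so that $g_2/r$ has a non-zero limit orthogonal to the limiting plane. This forces the first alternative, *without any use of analyticity*.

It remains to consider $g_2\in P$ when $A$ has exactly two eigenvalues. Then $x_2=o(r)$. Let $E$ be an eigenspace of dimension at least two, with eigenvalue $\lambda$. Let $\bar f$ be the average of $f$ over the rotations of $E$. Suppose that $f\ne\bar f$, and let $p$ be the first Taylor term of $f-\bar f$. Its degree is some $m\ge3$.

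Let $\Omega$ be a skew matrix vanishing on $E^\perp$. By symmetry, the $E$-component of $\nabla\bar f(x)$ is a scalar $\mu(x)$ times that of $x$, and $\mu(x)\to\lambda$ as $x\to0$. Hence
$$\Omega\nabla f(x)=\mu(x)\Omega x+O(|x|^{m-1}),\qquad \nabla f(x)^T\Omega x=\nabla p(x)^T\Omega x+O(|x|^{m+1}).$$
For $y,z\in P$ we have $y^T\Omega z=\omega\,[y,z]$, where $[y,z]$ is oriented area and $\omega$ depends only on $P$. Writing $x_i=(x_i-x_2)+x_2$ and using $g_2\in P$, we obtain
$$g_i^T\Omega x_i=\omega\,\big[g_i,\ x_i-x_2+g_2/\mu(x_2)\big]+o(r^m),\qquad i=0,1.$$
It follows that $|\omega|/r^{m-2}$ converges to the value of
$$\frac{|\nabla p(x)^T\Omega x|}{|x\wedge Ax|}$$
at $x=u$, and also to its value at the steepest descent successor of $u$ for the quadratic.

The square of this function is rational. So it is unchanged by a steepest descent step everywhere off the eigenspaces, and it vanishes by (†). Thus $p$ is invariant under the rotations of $E$. Its average is zero, so $p=0$, a contradiction.

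Hence $f$ is invariant under the rotations of each eigenspace. It is of type II, with $s=1$ if one eigenspace is a line and $s=2$ otherwise. ∎

## The case $A=\lambda I$

Here the quadratic terminates in one step, so we must work with higher order terms. Multiplying $f$ by a constant, and adjusting $\tau$, we take $A=I$. If $h$ is radial then $f$ is of type I. Otherwise let $p$ be the first non-radial Taylor term of $h$, of degree $m\ge3$.

Let $t(u)$ be the gradient of $p$ on the unit sphere, and put $v(u)=t(u)/|t(u)|$ where $t(u)\ne0$. Then $T(ru)=r^{m-1}t(u)+O(r^m)$.

**Lemma 4.** *The map $v$ has rank $n-1$ at some point.*

**Proof.** Otherwise, on some open set, $v$ is a submersion with connected fibres onto a submanifold $N$ of the sphere of dimension $k<n-1$. Since $u^Tv=0$,
$$dp=|t|\,v^Tdu=-|t|\,u^Tdv.$$
So $p=\varphi\circ v$ for a function $\varphi$ on $N$ with $d\varphi\neq0$. On the fibre over $v_0$, the vector $y=|t(u)|u$ satisfies
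$$y^Tv_0=0,\qquad y^T\xi=-d\varphi(\xi)\quad\text{for all }\xi\text{ tangent to }N\text{ at }v_0.$$
These equations define an affine space of dimension $n-1-k\ge1$ that does not contain $0$. The fibre has the same dimension, and $u\mapsto y$ is an immersion. Hence $|t(y/|y|)|^2=|y|^2$ on an open part of the affine space, and by analyticity on all of it. This is impossible, since $t$ is bounded. ∎

**Proof that (a) implies (c) when $A=I$.** Let $\psi$ be the first non-zero Taylor term of $h(g)-\tau|g|^2/2$. By Lemma 4 there is a non-empty open set $W$ of unit vectors $u$ for which $t(u)$, $t(v(u))$, $\psi(u)$ and $\psi(v(u))$ are all non-zero.

Put $V=T/|T|$. Let $m+\ell$ be the least degree of a Taylor term of $h$ whose spherical gradient is not everywhere parallel to $t$. If there is none, put $\ell=\infty$ and read $r^\ell$ as $0$. Locally uniformly where $t\ne0$,
$$|V(ru)-v(u)|=O(r^\ell).\tag{13}$$
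After shrinking $W$, this order is exact for $u\in W$.

Fix $u\in W$, start with $g_0=ru$, and let $r\to0$. We write $\asymp$ for equality of orders. Since $f$ decreases, $|g_{k+1}|=O(|g_k|)$.

*Step 1: the gradients $g_2$ and $g_3$ lie in $P$.* The points $x_0$ and $x_1$ have the same projection on $u^\perp$. So $g_1+O(|g_1|^2)=T_0$, which gives
$$|g_1|\asymp r^{m-1},\qquad e:=g_1/|g_1|\to v(u),\qquad \varepsilon:=|g_1|/r\asymp r^{m-2}.$$

Let $k$ be 1 or 2, and suppose that $g_0,\dots,g_k$ are non-zero vectors of $P$ with $|g_k|=o(|g_{k-1}|)$. Then $\gamma_k^T(\delta_k-\tau\gamma_k)$ is asymptotic to $(\deg\psi)\,\psi(g_{k-1})\ne0$, so Lemma 1 applies to $g_{k+1}$. By (4), $x_{k+1}^T\gamma_k=x_k^T\gamma_k=B_{k-1,k}$. With (6), the two alternatives of the lemma give
$$g_{k+1}\perp P\ \Longrightarrow\ B_{k-1,k}=O(|g_k|^{m-1}|g_{k-1}|),\tag{14a}$$
$$g_{k+1}\in P\ \Longrightarrow\ |B_{k-1,k}|\asymp|g_{k+1}|\,|g_{k-1}|.\tag{14b}$$

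Take $k=1$. Since $|g_1|^{m-1}r=o(|g_1|^2)$, formula (7) shows that $B_{01}$ is asymptotic to $|g_1|^2$, and (14a) is excluded. So $g_2\in P$ and $|g_2|\asymp\varepsilon|g_1|$. Being a multiple of $\gamma_1$, the vector $g_2$ is parallel to $u-\varepsilon e$.

The points $x_0,\dots,x_3$ now have a common component $c$ orthogonal to $P$. By (6), $c$ is also the component of $T_j$ orthogonal to $P$ whenever $g_j\in P$. In particular $|c|\le|T_2|=o(|T_1|)$. Since $T_1\perp e$, it follows that $V(g_1)\to\pm u$.

Next take $k=2$, with
$$B_{12}=(\nu_1-\nu_2)g_1^Tg_2+T_1^Tg_2-T_2^Tg_1.$$
The second term has exact order $|g_1|^{m-1}|g_2|$, and the third is of smaller order. For the first, note that $|g_1^Tg_2|\asymp\varepsilon|g_1||g_2|$. Let $j\le m$ be the degree of the first non-zero term of $h-|g|^2/2$. There are two possibilities.

- If $j=m$, the ratio of the first term of $B_{12}$ to the second is $O(\varepsilon)$.
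- If $j<m$, the term of degree $j$ is radial, so $|\nu_1-\nu_2|\asymp|g_1|^{j-2}$. The ratio then has order $\varepsilon|g_1|^{j-m}\ge1/r$.

In neither case can the terms cancel. Thus $|B_{12}|$ is at least a constant times $|g_1|^{m-1}|g_2|$, which excludes (14a), and so $g_3\in P$. Also $B_{12}=O(|g_1|^2|g_2|)$, so (14b) gives $|g_3|=O(|g_1||g_2|)$.

For $j=0,1,2$, let $\sigma_j=|c|/|T_j|$. This is the distance of $V(g_j)$ from $P$. Since $|T_j|\asymp|g_j|^{m-1}$ for these $j$, and $|c|\le|T_3|$, we have
$$\sigma_0\le\sigma_1\le o(1)\,\sigma_2,\qquad \sigma_2=O(|g_1|^{m-1})=o(\varepsilon).\tag{15}$$

*Step 2: the integral curves of $v$ are great circle arcs, and $\ell=\infty$.* Since $V(g_0)\perp u$ and $V(g_1)\perp e$,
$$V(g_0)=e+O(\sigma_1),\qquad V(g_1)=\pm u+O(\sigma_1).$$
In the limit, $v(v(u))=\pm u$. This holds throughout $W$, so $v$ has an invertible derivative at $v(u)$. The second relation and (13) therefore give $e-v(u)=O(\sigma_1+|g_1|^\ell)$. The first relation then gives $r^\ell=O(\sigma_1+|g_1|^\ell)$. Since $|g_1|=o(r)$, we conclude that
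$$r^\ell=O(\sigma_1),\qquad e=v(u)+O(\sigma_1).\tag{16}$$

Let $P_u=\operatorname{span}(u,v(u))$. Let $u_\varepsilon$ be the unit vector along $u-\varepsilon v(u)$, and let $\kappa(\varepsilon)$ be the distance of $v(u_\varepsilon)$ from $P_u$. By (13) and (16), the planes $P$ and $P_u$ differ by $O(\sigma_1)$, and $V(g_2)=\pm v(u_\varepsilon)+O(\sigma_1)$. So $\sigma_2=\kappa(\varepsilon)+O(\sigma_1)$. For small $r$, (15) gives
$$\tfrac12\sigma_2\le\kappa(\varepsilon)\le2\sigma_2.\tag{17}$$

Thus $\kappa(\varepsilon)=o(\varepsilon)$, and the derivative of $v$ along $v$ at $u$ lies in $P_u$. It is orthogonal to $v(u)$, so it is normal to the sphere. As $u\in W$ was arbitrary, the integral curves of $v$ in $W$ are arcs of great circles.

But then $\kappa(\varepsilon)=0$ for small $\varepsilon$. By (17) and (15), $\sigma_1=0$, and (16) forces $\ell=\infty$. Since $h$ is analytic,
$$\nabla h(ru)\in P_u\qquad(u\in W,\ r\text{ small}).\tag{18}$$

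*Step 3: the level sets of $p$ are isoparametric.* This step is a local version of a known result on transnormal functions [15]. Let $M$ be a connected piece of a level set of $p$ in $W$. For $u\in M$, put
$$y(u,\theta)=u\cos\theta+v(u)\sin\theta.$$
The vector $t(y)$ is tangent to this circle for small $\theta$, and hence for all $\theta$. Derivatives of $y$ along $M$ are orthogonal to $P_u$. So $p(y)$ is a function $\phi(\theta)$ independent of $u$, and
$$t(y)=\phi'(\theta)\,\partial_\theta y.$$

Differentiate this along a principal direction $\xi$ of $M$, with $\partial_\xi v=-\cot\theta_0\,\xi$, and set $\theta=\theta_0$. Then $\partial_\xi y=0$, whereas $\partial_\xi\partial_\theta y=-\xi/\sin\theta_0$. Hence $\phi'(\theta_0)=0$. Now $\phi$ is a non-constant trigonometric polynomial, so the principal curvatures of $M$ take only finitely many values. By continuity they are constant.

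Let $\Phi$ be the polynomial that Münzner's theorem gives for $M$. For $u\in M$ we have $P_u=\operatorname{span}(u,\nabla\Phi(u))$, and we saw earlier that $\nabla\Phi$ maps this plane to itself. These planes cover a neighbourhood of $M$. By (18), the vectors $x$, $\nabla\Phi(x)$ and $\nabla f(x)$ are linearly dependent on an open set of points $x=\nabla h(ru)$. By analyticity they are dependent everywhere.

Therefore $f$ is constant on each regular level set of $(|x|,\Phi)$, these sets being connected. By continuity it is constant on the remaining level sets, where $\Phi=\pm|x|^s$. So $f$ is of type II, and Theorem 1 is proved. ∎

## The case of a non-analytic function

Analyticity cannot simply be dropped from Theorem 1. Add to $\frac12|x|^2$ any sufficiently $C^2$-small smooth function supported in a fixed ball away from $0$. A run starting outside the ball ends in one step. A run starting inside it leaves the ball for good after one step, and remains in $\operatorname{span}(x_0,g_0)$ together with its gradients. So (b) holds, although the perturbation is arbitrary. This freedom disappears when the eigenvalues of $A$ are simple.

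**Theorem 2.** *Let $n\ge3$, let $f$ be $C^\infty$ and strongly convex, and let $A$ have $n$ distinct eigenvalues. Then statement* (b) *of Theorem 1 holds if and only if $f$ is of type I.*

**Proof.** Sufficiency has been shown, so assume (b). Put $\eta(g)=|T(g)|/|g|$ and $\eta(0)=0$. We must show that $\eta\equiv0$. As noted in the proof for $A\ne\lambda I$, Lemma 3 applies here without analyticity. It gives
$$\eta(g)=O(|g|^N)\quad\text{for every }N.\tag{19}$$

*Step 1: the possible runs.* Let $k\ge3$, and let $g_0,\dots,g_{k-1}$ be non-zero and mutually orthogonal. We claim that $g_k\perp G_k$.

For $i<k$, apply (5) to the schedule $\{i\}$ and let $\tau\to0$. This gives
$$(\delta_i^Tg_k)\,\delta_i\in\operatorname{span}(g_k,\delta_k).$$
Suppose that $\delta_i^Tg_k\ne0$ for some $i<k$. Then $g_k\in\operatorname{span}(\delta_i,\delta_k)$. No other $\delta_j$ lies in that plane, so $g_k\perp\delta_j$ for all $j\le k$ with $j\ne i$. By (9), $g_k$ is a non-zero multiple of $\gamma_i$.

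Choose $j=i\pm1$ with $1\le j<k$. By (9), $\gamma_j$ is orthogonal to $\delta_i$ and $\delta_k$, and so to $g_k$. But $\gamma_i^T\gamma_j\ne0$. This contradiction proves the claim.

For $k=2$ we use Lemma 1 with a suitable $\tau$. It follows that every run from $x_0\ne0$ is of one of two kinds.

- It is *full*: $g_0,\dots,g_{n-1}$ are non-zero and mutually orthogonal, and $g_n=0$.
- It is *short*: for some $k<n$, the vectors $g_0,\dots,g_{k-1}$ are non-zero and mutually orthogonal, and either $g_k=0$, or $k=2$ and $g_2=a\gamma_1$.

*Step 2: an inequality for each kind.* In a full run, $\gamma_i^T\delta_j=0$ for all $i\ne j$, and $x_n=g_n=0$. Summing (8) gives $B_{0j}=0$, that is, $T_0^Tg_j=T_j^Tg_0$. Hence
$$\eta(g_0)^2\le\sum_{j=1}^{n-1}\eta(g_j)^2.\tag{20}$$

In a short run, let $\Pi$ be the orthogonal projector onto $G_k^\perp$, and put $\bar\eta=\max_{j\le k}\eta(g_j)$. The vector
$$c=\Pi x_j=\Pi A^{-1}g_j+\Pi T_j$$
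is the same for all $j\le k$. If $g_k=0$ then $c=0$. Otherwise $c=\Pi T_2-a\Pi(T_1-T_0)$, so $|c|\le3\bar\eta|g_2|$. In both cases $|\Pi A^{-1}g_j|=O(\bar\eta|g_j|)$ for $j<k$, and hence
$$\Pi A^{-1}-A^{-1}\Pi=O(\bar\eta).$$

Use coordinates $g^{(i)}$ in an orthonormal eigenbasis of $A$. Since the eigenvalues are distinct, the off-diagonal entries of $\Pi$ are $O(\bar\eta)$. Some diagonal entry is at least $1/n$, and $\Pi g_0=0$. Therefore
$$\min_i|g_0^{(i)}|\le K\bar\eta\,|g_0|,\tag{21}$$
where $K>0$ is uniform on bounded sets of starting points.

*Step 3: $\eta$ vanishes near $0$.* Let $M(\rho)$ be the maximum of $\eta$ on the ellipsoid $E_\rho=\{g:g^TA^{-1}g\le\rho^2\}$. The first step of a run reduces $f$ by a fixed factor, and $f$ is asymptotic to $\frac12g^TA^{-1}g$. So there is $\theta<1$ such that, for small $\rho$, a run with $g_0\in E_\rho$ has $g_j\in E_{\theta\rho}$ for all $j\ge1$.

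Suppose that $M(\rho)>0$, and take a non-zero $g\in E_\rho$. Increase the modulus of each coordinate by $2KM(\rho)|g|$, and rescale to restore $g^TA^{-1}g$. For small $\rho$, the resulting vector $g'\in E_\rho$ violates (21), and $|g'-g|=O(\rho M(\rho))$.

The run from $g'$ is therefore full, and (20) gives $\eta(g')\le\sqrt n\,M(\theta\rho)$. By (6), $\eta$ is Lipschitz near $0$. So for all small $\rho$,
$$M(\rho)\le\sqrt n\,M(\theta\rho)+\tfrac12M(\rho).$$
Iterating gives $M(\rho)\le(2\sqrt n)^jM(\theta^j\rho)$, which tends to zero by (19).

*Step 4: $\eta$ vanishes everywhere.* Suppose that $\eta\circ\nabla f$ vanishes on $\{f\le b\}$, where $b>0$. Choose $b'>b$ such that $f(x_0)\le b'$ implies $f(x_1)\le b$. For such $x_0$, (20) and (21) show that
$$\eta(g_0)=0\qquad\text{or}\qquad\eta(g_0)\ge\frac{\min_i|g_0^{(i)}|}{K|g_0|}.$$
Let $g_0$ have no zero coordinate. The same alternative holds at $rg_0$ for $0<r\le1$, because $f(\nabla h(rg_0))$ increases with $r$. The continuous function $\eta(rg_0)$ is zero for small $r$, so it remains zero. By density, $\eta\circ\nabla f$ vanishes on $\{f\le b'\}$. The set of such levels $b$ is also closed, so $\eta\equiv0$. ∎

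Buckley's theorem allows any initial metric $H_0$, the comparison then being with CG preconditioned by $H_0$. In this form it has an exact converse.

**Corollary 1.** *Let $n\ge3$ and let $f$ be $C^\infty$ and strongly convex. The points of the combined algorithm are independent of the schedule, for every $x_0$ and every positive definite $H_0$, if and only if $f$ is quadratic.*

**Proof.** Sufficiency is the theorem of [3]. Conversely, choose two non-proportional matrices $H_0$, each making the eigenvalues of $H_0A$ distinct. Apply Theorem 2 in the variables $H_0^{-1/2}x$. For both choices, $h(g)-\frac12g^TA^{-1}g$ is a function of $g^TH_0g$. Its gradient is then parallel to two independent vectors on a dense set, so it is zero. ∎

## The case $\alpha\ne0$

Buckley showed by an example that his theorem fails for the DFP update, $\alpha=\gamma^TH\gamma$. The classification shows exactly where it survives.

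**Corollary 2.** *Let $f$ be as in Theorem 1 and let $H_0=I$. The combined algorithm with DFP updates generates the CG points, for every starting point and every schedule, if and only if $f$ is of type II.*

**Proof.** If $f$ is of type II, each run lies in a plane. The relation $\gamma_k^Td_{k+1}=0$ still holds, and within a plane it determines the search line.

Conversely, with the full schedule DFP generates the same points as BFGS, by Dixon's theorem for exact line searches [8]. So $f$ is of type I or II. If it is of type I and $A$ has at most two distinct eigenvalues, then $f$ is invariant under the rotations of the eigenspaces and is also of type II.

Suppose that $f$ is of type I and $A$ has at least three distinct eigenvalues. Then some run has $g_0,g_1,g_2$ non-zero and mutually orthogonal. Take the schedule $\{2\}$, as in [3]. The vector $w$ in (1) satisfies $w^Tg_2\ne0$ and $w\notin\operatorname{span}(g_2,\delta_2)$. So $d_3$ does not lie in that span, and $x_3$ is not the CG point. ∎
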